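# On Estimating a Density Using $\mathbb L^q$ Distances: Dimension, Symmetry and the Worst Families

Claude

*Autonomous unpublished manuscript*

**Résumé.** On cherche jusqu'à quel exposant fini $q$ la vitesse d'estimation d'une densité dans $\mathbb L^q$ se déduit d'hypothèses générales, sans régularité. Une entropie $O(\varepsilon^{-\delta})$ en norme uniforme garantit la vitesse $n^{-1/(2+\delta)}$ si et seulement si $q<2+\delta$. Pour une famille convexe de densités sur le tore, uniformément bornée, compacte dans $\mathbb L^1$ et invariante par translation, la vitesse $n^{-s/(2s+1)}$ dans $\mathbb L^1$ entraîne la même vitesse dans $\mathbb L^q$ pour $q<2s+1$. Parmi ces familles, une même classe de Besov est la pire pour tout $q$ fini, à des constantes près.

**Summary.** Sup-norm entropy $O(\varepsilon^{-\delta})$ guarantees the rate $n^{-1/(2+\delta)}$ in $\mathbb L^q$ if and only if $q<2+\delta$. For a convex, uniformly bounded, $\mathbb L^1$-compact and translation invariant family of densities on the torus, the minimax rate $n^{-s/(2s+1)}$ in $\mathbb L^1$ implies the same rate in $\mathbb L^q$ for $q<2s+1$. Among such families, a single Besov class is the worst for every finite $q$, up to constant factors.

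## I. Introduction

In [3], Birgé derives rates of convergence for density estimation from the metric entropy of the parameter space, following Le Cam [14] and his own work [2]. If the sup-norm entropy is $O(\varepsilon^{-\delta})$, he obtains the rate $n^{-1/(2+\delta)}$ in $\mathbb L^q$ for $1\le q\le2$. He stops at $q=2$ because larger norms are not dominated by Hellinger distance. Yet for his smooth families the rate is known to hold for every finite $q$. We ask how much of this can be recovered by a general theory.

The later characterizations of minimax rates by entropy [21, 20, 4, 18] mainly concern $\mathbb L^1$, $\mathbb L^2$, Hellinger and Kullback losses. Baraud [1] and Maillard [15] give general procedures and risk bounds for $\mathbb L^q$ and sup-norm losses. The sharp rates which we know for $q>2$, however, concern explicit function classes. For a Besov ball of smoothness $s$ in $\mathbb L^p$, the rate $n^{-s/(2s+1)}$ holds until $q=p(2s+1)$ and then deteriorates. This "elbow" goes back to Nemirovski [17] in regression; see [8, 9] for Besov balls and [11] for bounded anisotropic classes. The upper bounds in these papers rely on local approximation by polynomials, wavelets or kernels.

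We shall see that the elbow can be located without any notion of smoothness. The paper has three aims.

i) To find the exact range of Birgé's bound under his entropy assumption. It is $q<2+\delta$. At $q=2+\delta$ the worst risk, for the $q$-th power of the norm, is of order $n^{-1}\log n$.

ii) To prove an extrapolation theorem for bounded, compact, convex and translation invariant families. If such a family can be estimated at rate $n^{-s/(2s+1)}$ in $\mathbb L^1$, its risk in every $\mathbb L^q$, $q<\infty$, is at most a constant times that of a bounded ball of $B^s_{1,\infty}$. No logarithm is lost. In particular the rate is unchanged for $q<2s+1$. If the family has Rademacher type $p\in\,]1;2]$ and $s>1/p$, the range becomes $q<p(2s+1)$.

iii) To show that these ranges cannot be enlarged, and that neither convexity nor invariance alone enlarges the range in i). We also get a lower bound valid for all the families in ii): if the exact $\mathbb L^2$ rate is $n^{-\alpha}$ with $1/4<\alpha<1/2$, the $\mathbb L^1$ rate cannot be faster.

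The main result is ii), which is Theorem 4.1. To our knowledge it is new, as are Theorem 3.2 and Corollaries 5.3 and 5.4. The lower bounds for Besov balls are essentially known, and we prove them for completeness.

The proof of ii) borrows an idea from Stein's maximal principle [19], whose relation to type is due to Maurey [16]. An error living on a set of measure $1/k$ becomes visible in $\mathbb L^1$ once $k$ random translates are added together. Here the statistician simulates $k-1$ of the summands, estimates the sum and subtracts what was added. The summands are exchangeable, so the unknown one has little influence on the probability of failure.

Section II gives the assumptions. Sections III and IV contain the upper bounds, Sect. V the lower bounds, and Sect. VI the counterexamples without convexity or invariance.

We first fix the notation. The measure $\mu$ is the Haar probability on $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, $d_q$ is the $\mathbb L^q(\mu)$ distance, and $\Theta$ is a family of densities. For $n$ i.i.d. observations and $1\le q<\infty$, put
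$$R_q(n)=\inf_{\hat f}\sup_{f\in\Theta}\mathbb E_f\|\hat f-f\|_q^q,\qquad \kappa_n=\frac{\log n}{n}.$$
Estimates may be randomized and need not be densities. Averaging and then projecting on $\Theta$ removes both liberties at the cost of a factor $2^q$. The letters $c,C$ denote positive constants independent of $n$, and $u_n\asymp v_n$ means $cu_n\le v_n\le Cu_n$. Bounds involving $\log n$ are meant for $n\ge2$.

Two classical facts will be used several times. The Kullback information satisfies $K(P_f^n;P_g^n)\le n\int(f-g)^2/g\,d\mu$. If $K(P_i;Q)\le K$ for $i=1,\dots,D$ and some $Q$, Fano's Lemma says that every decision rule $\phi$ satisfies
$$D^{-1}\sum_iP_i[\phi\ne i]\ge1-\frac{K+\log2}{\log D}.\tag{1.1}$$
If each of $L$ independent variables lies within $t$ of $\theta$ with probability at least $3/4$, Hoeffding's inequality gives
$$\mathbb P[\,|\text{median}-\theta|>t\,]\le e^{-L/8}.\tag{1.2}$$

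## II. Dimension and Symmetry

All our families satisfy the following condition.

**UB.** *The elements of $\Theta$ are bounded by $M$, and $\Theta$ is totally bounded for $d_1$.*

The next assumption is A1$(d_\infty,\varepsilon^{-\delta})$ of [3]. It implies UB for some $M$.

**E($\delta$).** *For every $\varepsilon>0$, $\Theta$ is covered by at most $\exp(A_0\varepsilon^{-\delta})$ balls of radius $\varepsilon$ for $d_\infty$.*

Our symmetry assumption is:

**CI.** *$\Theta$ satisfies UB and is convex, closed for $d_1$ and invariant under translations.*

It holds for the usual bounded periodic smoothness classes. It also holds for the location mixtures of an arbitrary bounded density, and for compact families defined by weighted $\ell^1$ bounds on Fourier coefficients. Local approximation need not describe such families.

Under CI, averaging the translates of a density shows that $1\in\Theta$. Define
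$$|u|_\Theta=\inf\{b>0:\ 1+u/b\in\Theta\}.$$
Then $|u|_\Theta\le b$ if and only if $1+u/b\in\Theta$. For $1<p\le2$, let the $\zeta_i$ be independent fair signs.

**T($p$).** *For some $A_1\ge1$, all $k$ and all $f_1,\dots,f_k\in\Theta$,*
$$\mathbb E\Big|\sum_{i=1}^k\zeta_i(f_i-1)\Big|_\Theta\le A_1k^{1/p}.\tag{2.1}$$

This holds if $\Theta$ consists of the densities in a ball, centered at $1$, of a Banach space of type $p$ continuously embedded in $\mathbb L^\infty$. For $p=1$ we agree that all $\zeta_i$ equal $1$. Then (2.1) follows from convexity with $A_1=1$, so **T(1) is no restriction**.

## III. Upper Bounds from Dimension Alone

We shall bound the measure of the set where the error exceeds $t$, using a different estimate for each $t$. Put
$$\Lambda(n,t)=\sup_\pi\inf_{\hat f}\mathbb E\,\mu\{|\hat f-F|>t\}.$$
Here $\pi$ runs over the finitely supported priors on $\Theta$, $F$ has law $\pi$, and the $n$ observations have density $F$. The function $\Lambda(n,\cdot)$ is non-increasing. The following lemma combines the different estimates.

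**Lemma 3.1.** *Assume UB. Then $R_q(n)$ is the supremum of the Bayes risks of finitely supported priors. For such a prior let $\tilde f(x)$ be the smallest posterior median of $F(x)$. For every estimate $\hat f$ and every $t>0$,*
$$\mathbb E\,\mu\{|\tilde f-F|>2t\}\le2\,\mathbb E\,\mu\{|\hat f-F|>t\}.\tag{3.1}$$
*Consequently*
$$R_q(n)\le2^{q+1}\int_0^Mqt^{q-1}\Lambda(n,t)\,dt.\tag{3.2}$$

*Proof.* We may restrict ourselves to estimates with values in $[0;M]$. For a finite parameter set, the first assertion is the usual minimax theorem. If $d_1(f;g)\le\gamma$, the risks of an estimate at $f$ and at $g$ differ by at most $(qM^{q-1}+nM^q)\gamma$. Finite nets then give the general case.

Fix $x$, the data and the randomization of $\hat f$. Let $\beta$ be the posterior probability that $|\hat f(x)-F(x)|>t$. If $\beta<1/2$, then $|\tilde f(x)-\hat f(x)|\le t$, so the posterior probability that $|\tilde f(x)-F(x)|>2t$ is at most $\beta$. Otherwise it is at most $1\le2\beta$. Integration gives (3.1). Integrating (3.1) in $t$, with the infimum over $\hat f$ taken for each $t$, gives (3.2). □

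**Theorem 3.2.** *Under E($\delta$),*
$$R_q(n)\le C\begin{cases}n^{-q/(2+\delta)}&\text{if }1\le q<2+\delta,\\ \kappa_n&\text{if }q=2+\delta,\\ n^{-1}&\text{if }q>2+\delta,\end{cases}$$
*where $C$ depends only on $A_0,M,\delta,q$.*

*Proof.* We use a weighted version of the minimum distance estimate of Yatracos [21]. Fix $t\le M$, put $H=1+A_0t^{-\delta}$, and take a $t$-net for $d_\infty$ with at most $e^H$ points. Consider the sets $B=\{g-g'>3t\}$ with $g,g'$ in the net. For a signed measure $\nu$ put
$$\|\nu\|=\max_B\frac{|\nu(B)|}{w(B)},\qquad w(B)=\Big(\frac{M\mu(B)H}{n}\Big)^{1/2}+\frac Hn.$$
Let $Q_n$ be the empirical measure. Bernstein's inequality gives, for $y\ge2$,
$$\mathbb P_f[\|Q_n-P_f\|>2y]\le2e^{2H-yH}\le2e^{2-y}.$$
Let $\hat f$ minimize $\|Q_n-P_{\hat f}\|$ over the support of the prior. For $f$ in this support, $\xi=\|P_{\hat f}-P_f\|$ is at most $2\|Q_n-P_f\|$. Hence $\mathbb E_f\xi^2\le C$.

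Let $g,g'$ be net points within $t$ of $\hat f,f$ respectively. Up to null sets,
$$\{\hat f-f>5t\}\subset B=\{g-g'>3t\}\subset\{\hat f-f>t\}.$$
Thus $t\mu(B)\le\xi w(B)$, and therefore
$$\mu(B)\le\frac{4\xi^2MH}{nt^2}+\frac{2\xi H}{nt}.$$
The set $\{f-\hat f>5t\}$ is treated in the same way. We obtain $\Lambda(n,5t)\le1\wedge Cn^{-1}t^{-2-\delta}$, and (3.2) concludes the proof. □

## IV. Upper Bounds from Symmetry

No entropy assumption is made in this section. Let $s>0$, and suppose that
$$p=1,\qquad\text{or}\qquad1<p\le2\ \text{ and }\ s>1/p.\tag{4.1}$$
Put
$$\alpha=\frac s{2s+1},\qquad s'=s-\frac1p,\qquad q^*=p(2s+1),$$
and note the identities
$$\alpha q^*=ps,\qquad q^*s'+1=ps(2s'+1).\tag{4.2}$$
Define
$$\psi_q(n)=\begin{cases}n^{-q\alpha}&\text{if }1\le q<q^*,\\ \kappa_n^{ps}\log n&\text{if }q=q^*,\\ \kappa_n^{s}&\text{if }q>q^*,\ p=1,\ s\le1,\\ \kappa_n^{(qs'+1)/(2s'+1)}&\text{if }q>q^*,\ s'>0.\end{cases}$$

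**Theorem 4.1.** *Assume (4.1), CI, T($p$), and $R_1(n)\le A_2n^{-\alpha}$ for all $n$. Then for every finite $q\ge1$,*
$$R_q(n)\le C\psi_q(n),$$
*where $C$ depends only on $M,A_1,A_2,s,p,q$.*

The exchangeability argument requires a noise which does not depend on the unknown density. We shall therefore pass to Gaussian white noise and back. Asymptotic equivalence theorems such as [6] assume smoothness, but a comparison of second moments will be enough. It reflects the common Fock space structure of Poisson and Gaussian processes (see [13], and [12] for related comparisons). We use it only as a tool and claim no novelty for it.

Let $\mathcal F$ be a set of densities bounded by $M$. In the experiment $\mathcal P(\lambda)$ one observes a Poisson process of intensity $\lambda f\,d\mu$. In $\mathcal G(\sigma)$ one observes $Y=f+\sigma W$, where $W$ is standard white noise on $\mathbb L^2(\mu)$. Put $v_f=f/\lambda$ in the first case and $v_f=\sigma^2$ in the second.

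**Lemma 4.2.** *Let $\mathcal E,\mathcal E'$ be two such experiments, with $v'_f\le v_f$ a.e. for all $f\in\mathcal F$. Let $I$ be a bounded interval and let $t,\gamma>0$. For every real randomized statistic $T$ in $\mathcal E$, there is a statistic $T'$ in $\mathcal E'$ such that, for all $f\in\mathcal F$ and $\theta\in I$,*
$$\mathbb P'_f[|T'-\theta|>3t]\le8\,\mathbb P_f[|T-\theta|>t]+\gamma.$$

*Proof.* For bounded $g$, let $e_g=\prod_X(1+g(X)/\lambda)$ in the Poisson case, the product being over the observed points. In the Gaussian case let $e_g=\exp(Y(g)-\sigma^2\|g\|_2^2/2)$. In both cases
$$\mathbb E_fe_g=\exp\int fg\,d\mu,\qquad\mathbb E_f[e_ge_h]=\mathbb E_fe_g\ \mathbb E_fe_h\ \exp\int ghv_f\,d\mu.$$
Let $\Phi=\sum c_ie_{g_i}$ be a finite combination in $\mathcal E$, and let $\Phi'$ be the same combination in $\mathcal E'$. They have the same mean. Put $G_{ij}=\int g_ig_jv_f\,d\mu$ and define $G'$ likewise. Both $G'$ and $G-G'$ are positive semidefinite. By Schur's product theorem, so is the matrix with entries
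$$e^{G_{ij}}-e^{G'_{ij}}=e^{G'_{ij}}\big(e^{G_{ij}-G'_{ij}}-1\big).$$
Hence
$$\mathbb E'_f(\Phi'-a)^2\le\mathbb E_f(\Phi-a)^2\qquad\text{for all }f\in\mathcal F,\ a\in\mathbb R.\tag{4.3}$$

Let $Q$ be the law of the observation in $\mathcal E$ when $f$ is replaced by the constant $M$. The span of the $e_g$ contains all the variables $\exp\sum_Xg(X)$, or all the variables $\exp Y(g)$. By uniqueness of Laplace transforms, an element of $\mathbb L^{4/3}(Q)$ which annihilates them is zero. The span is therefore dense in $\mathbb L^4(Q)$. The likelihood ratios $d\mathbb P_f/dQ$ are bounded in $\mathbb L^2(Q)$. Thus every bounded statistic can be approximated by such combinations in $\mathbb L^2(\mathbb P_f)$, uniformly in $f$.

Take a finite grid $\{y_i\}$ of step $2t$ such that each $\theta\in I$ is within $t$ of some $y_{i(\theta)}$. Let $\varphi_i$ be the conditional probability, given the observation, that $|T-y_i|\le2t$. At most three of these events occur together, so
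$$\mathbb E_f\Big[(1-\varphi_{i(\theta)})^2+\sum_{|y_i-\theta|>3t}\varphi_i^2\Big]\le4\,\mathbb P_f[|T-\theta|>t].$$
By approximation and (4.3), there are statistics $\Phi'_i$ in $\mathcal E'$ which satisfy the same inequality with $\gamma/2$ added on the right, for all $f$ and $\theta$. Let $T'$ be a grid point at which $\Phi'_i$ is largest. If $|T'-\theta|>3t$, the bracket formed with the $\Phi_i'$ is at least $1/2$, since $(1-a)^2+b^2\ge1/2$ whenever $b\ge a$. Markov's inequality gives the result. □

The next proposition is the main step. It makes no assumption on the behaviour of $R_1$.

**Proposition 4.3.** *Assume CI and T($p$), with $1\le p\le2$. Put $c_0=1/(30M)$ and $\eta=10^{-3}$. For integers $1\le j\le c_0n$, let $N=\lceil c_04^{j/p}n/j\rceil$. Then for every $r>R_1(N)$,*
$$\Lambda\big(n,\ 18A_1\eta^{-2}\,2^{j/p}\,r\big)\le(1+\eta^{-2})\,2^{-j}.$$

*Proof.* Fix a finitely supported prior, and choose Borel versions of its densities with values in $[0;M]$. Let $Z=F(\cdot+U)$, where $U$ is uniform and independent of $F$. Take $k=2^j$ independent copies $Z_1,\dots,Z_k$ of $Z$, independent of the signs in (2.1). Put
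$$S=\sum_{i=1}^k\zeta_i(Z_i-1),\qquad b=\frac{2A_1k^{1/p}}\eta,\qquad\bar Z=1+\frac Sb,\qquad t=\frac r\eta.$$
By (2.1), the event $\Omega=\{|S|_\Theta\le b/2\}$ has probability at least $1-\eta$. On $\Omega$, $\bar Z$ is the midpoint of $1$ and an element of $\Theta$. Thus $\bar Z\in\Theta$ and $\bar Z\ge1/2$ a.e.

*Step 1: estimating the sum at one point.* Let $\hat f$ be an estimate based on $N$ observations, with $\mathbb L^1$ risk at most $r$ on $\Theta$. On $\Omega$, draw the observations from $\bar Z$. By Fubini's theorem there is an $x_0$ such that
$$\mathbb E\big[1_\Omega|\hat f(x_0)-\bar Z(x_0)|\big]\le r.$$
The pairs $(1_\Omega,\bar Z)$ and $(1_\Omega,\bar Z(\cdot-x_0))$ have the same law. Let $T_0$ be the value at $x_0$ of $\hat f$ computed from $X_1+x_0,\dots,X_N+x_0$. Then
$$\mathbb P\big[\Omega,\ |T_0-\bar Z(0)|>t\big]\le\eta.$$

Put $\lambda=4N/\eta$. A Poisson variable of mean $\lambda$ is smaller than $N$ with probability at most $4/\lambda\le\eta$. Applying $T_0$ to $N$ randomly chosen points therefore gives a statistic in $\mathcal P(\lambda)$ for which the last bound holds with $2\eta$.

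Now apply Lemma 4.2 to $\{f\in\Theta:f\ge1/2\}$, with $\sigma^2=1/(2\lambda)$ and $\gamma=\eta$. After adding $\mathbb P(\Omega^c)$, we obtain a statistic $T_1$ such that
$$\mathbb P\big[|T_1(\bar Z+\sigma W)-\bar Z(0)|>3t\big]\le18\eta.\tag{4.4}$$

*Step 2: hiding one summand among the others.* Let $\chi$ be the indicator of the event in (4.4). By symmetry, $\mathbb E[\chi\mid Z_i]=\beta(Z_i)$ with the same function $\beta$ for all $i$. The variables $\beta(Z_i)-\mathbb E\chi$ are the projections of $\chi$ on $k$ mutually orthogonal subspaces. Bessel's inequality gives $k\operatorname{Var}\beta(Z_1)\le1$. Call $z$ *good* if $\beta(z)\le19\eta$. By (4.4) and Chebyshev's inequality,
$$\mathbb P[Z\text{ is not good}]\le\eta^{-2}k^{-1}.\tag{4.5}$$

Suppose that we observe $Y=Z_1+b\sigma W$. Simulate the signs and $Z_2,\dots,Z_k$, and form
$$S'=\sum_{i\ge2}\zeta_i(Z_i-1),\qquad Y'=1+b^{-1}\big[\zeta_1(Y-1)+S'\big]=\bar Z+\sigma\zeta_1W,$$
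$$T_2=1+\zeta_1\big[b\,(T_1(Y')-1)-S'(0)\big].$$
Then $|T_2-Z_1(0)|=b\,|T_1(Y')-\bar Z(0)|$. Moreover $\zeta_1W$ is a white noise independent of the signs and of the $Z_i$. Thus $T_2$ is a randomized statistic in $\mathcal G(b\sigma)$, and for every good $z$,
$$\mathbb P_z[|T_2-z(0)|>3bt]=\beta(z)\le19\eta.$$

*Step 3: returning to the sample.* Apply Lemma 4.2 to $\Theta$, from $\mathcal G(b\sigma)$ to $\mathcal P(\lambda')$, with $\lambda'=M/(b\sigma)^2$ and $\gamma=\eta$. For good $z$, the new statistic has error greater than $9bt$ with probability at most $153\eta$.

The Poisson process can be simulated from $n'=\lceil\lambda'/\eta\rceil$ i.i.d. observations, except with probability at most $\eta$. The total probability of failure is then at most $154\eta<1/4$. Since $j\le c_0n$, we have $N\le2c_04^{j/p}n/j$, and so
$$n'=\Big\lceil\frac{2MN}{A_1^2\,4^{j/p}}\Big\rceil\le\frac{5Mc_0n}j=\frac n{6j}.$$
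We can therefore repeat the procedure independently on $6j$ disjoint subsamples. Let $T_3$ be the median of the results. By (1.2), for good $z$ its error exceeds $9bt$ with probability at most $e^{-3j/4}\le2^{-j}$. Together with (4.5), this gives
$$\mathbb P[|T_3-Z(0)|>9bt]\le(1+\eta^{-2})2^{-j}.$$

Finally, given observations from $F$, estimate $F(x)$ by $T_3(X_1-x,\dots,X_n-x)$. The expected measure of the set where the error exceeds $9bt$ is exactly the last probability. □

To treat $q>q^*$ when $s'>0$, we also need a pointwise estimate. It comes from an analogue of the Bernstein–Szász theorem in which the risk replaces smoothness.

**Lemma 4.4.** *Assume CI, T($p$) and $R_2(n)\le Cn^{-2\alpha}$ for all $n$. Let $V=\Theta-\Theta$. For every $u\in V$, the $N$-th largest modulus of the Fourier coefficients of $u$ is at most $CN^{-1-s'}$.*

*Proof.* We first bound the entropy of $V$. Put $\Theta'=(1+\Theta)/2\subset\Theta$, and let $\varepsilon\le M$. Consider $D$ points of $\Theta'$ at mutual $d_2$ distances greater than $\varepsilon$, all within $2\varepsilon$ of some $f_0\in\Theta'$. Their Kullback informations with respect to $f_0$ are at most $8\varepsilon^2$.

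For $n=\lceil C\varepsilon^{-1/\alpha}\rceil$ we have $R_2(n)<\varepsilon^2/8$, so these points can be identified with error probability at most $1/2$. By (1.1),
$$\log D\le16n\varepsilon^2+2\log2\le C\varepsilon^{-1/s}.$$
Summing over dyadic radii shows that the $d_2$ entropy of $\Theta'$ is $O(\varepsilon^{-1/s})$. Hence $V=2(\Theta'-\Theta')$ is covered by $e^{CN}$ balls of radius $N^{-s}$.

Let $u\in V$ have coefficients $|c_\nu(u)|\ge a$ on a set $E$ of $N$ frequencies. By orthonormality of the characters, the mean of $|\det(e^{2\pi i\nu\cdot x_k})_{\nu\in E,\,k\le N}|^2$ over $x_1,\dots,x_N$ is $N!$. Fix points at which it is at least $N!$, and write
$$u_z=\sum_kz_k\,u(\cdot+x_k).$$

Let $|\cdot|_V$ be the gauge of $V$. It is a norm on the span of $V$, and $|\cdot|_V\le|\cdot|_\Theta$. If $y$ is uniform on $[-1;1]^N$, then
$$\mathbb E|u_y|_V\le2A_1N^{1/p}.$$
For $p=1$ this is the triangle inequality. For $p>1$, draw conditionally independent signs with means $y_k$; they are unconditionally independent and fair. Apply Jensen's inequality, and then (2.1) to each term of $u=(f-1)-(g-1)$.

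With $b=8A_1N^{1/p}$, the set $\Gamma=\{y\in[-1;1]^N:|u_y|_V<b\}$ thus has volume at least $\frac34 2^N$. So $\Gamma+i\Gamma\subset\mathbb C^N$ has volume at least $1$. The linear map $z\mapsto(c_\nu(u_z))_{\nu\in E}$ has real Jacobian at least $a^{2N}N!$. It sends $\Gamma+i\Gamma$ into a union of $e^{2CN}$ Euclidean balls of radius $\sqrt2\,bN^{-s}$. Comparing volumes,
$$a^{2N}N!\le e^{2CN}\,\frac{(2\pi b^2N^{-2s})^N}{N!}.$$
Since $N!\ge(N/e)^N$, we get $a\le CbN^{-s-1}$, as required. □

*Proof of Theorem 4.1.* We may assume that $n$ is large, so that $J=\lceil q\log_2n\rceil\le c_0n$. Proposition 4.3 gives $\Lambda(n,t_j)\le C2^{-j}$ for $1\le j\le J$, where
$$t_j=C\,2^{j/p}\big(4^{j/p}n/j\big)^{-\alpha}=C\,2^{j/q^*}(j/n)^\alpha.$$
Let $\bar t$ be any number with $\Lambda(n,\bar t)\le n^{-q}$; the choice $\bar t=M$ is always allowed. Splitting the integral (3.2) at the points $t_j$ gives
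$$R_q(n)\le C\sum_{j=1}^J2^{-j}(t_j\wedge\bar t)^q+Cn^{-q}.$$
The last term is $O(\psi_q(n))$.

If $q<q^*$, the sum is at most $Cn^{-q\alpha}\sum_jj^{q\alpha}2^{-j(1-q/q^*)}\le Cn^{-q\alpha}$.

For $q\ge q^*$ we use $t_j\le C2^{j/q^*}\kappa_n^\alpha$. If $q=q^*$, each of the $J$ terms is at most $C\kappa_n^{ps}$. If $q>q^*$, the resulting terms increase geometrically until this bound on $t_j$ reaches $\bar t$, and then decrease geometrically. Hence
$$R_q(n)\le C\kappa_n^{ps}\,\bar t^{\,q-q^*}+Cn^{-q}.\tag{4.6}$$
With $\bar t=M$ this settles the case $p=1$, $s\le1$.

It remains to treat $q>q^*$ and $s'>0$. Then $q^*>2$, so the case already proved gives $R_2(n)\le Cn^{-2\alpha}$. By Lemma 4.4, the elements of $V$ have absolutely convergent Fourier series, and we use their continuous versions. Separating the $N$ largest coefficients from the others gives, on the span of $V$,
$$|u(0)|\le N^{1/2}\|u\|_2+CN^{-s'}|u|_V.$$
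As in the theory of optimal recovery [7], we apply the Hahn–Banach theorem to the diagonal of the product of these two normed spaces. It yields a function $\phi$ such that
$$\|\phi\|_2^2\le N,\qquad\Big|u(0)-\int\phi u\,d\mu\Big|\le CN^{-s'}\quad\text{for }u\in V.$$
Since $f(\cdot+x)-1\in V$, the estimate
$$1-\int\phi\,d\mu+\frac1{n'}\sum_{i\le n'}\phi(X_i-x)$$
of $f(x)$ has bias at most $CN^{-s'}$ and variance at most $MN/n'$.

Take $L=\lceil8q\log n\rceil$ subsamples of size $n'=\lfloor n/L\rfloor$, and $N=\lceil n'^{\,1/(2s'+1)}\rceil$. Chebyshev's inequality and (1.2) show that $\bar t=C\kappa_n^{s'/(2s'+1)}$ is allowed. Now (4.6) and (4.2) give the result. □

## V. Lower Bounds for the Risk

All examples are constructed on the circle. For $m>1$, one takes functions of the first coordinate.

Fix a non-zero $\mathscr C^\infty$ function $g$ with support in $]0;1[$, such that $|g|\le1$ and $\int g=0$. For a dyadic interval $I=[i2^{-l};(i+1)2^{-l}]$, put $g_I(x)=g(2^lx-i)$. A *block* of level $l$ and height $a\le1/2$ is a collection of $D\ge4$ such intervals with
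$$na^22^{-l}\le\tfrac14\log D.\tag{5.1}$$
The following lemma combines Fano's Lemma with Assouad's coordinatewise argument; see [3] for both.

**Lemma 5.1.** *Consider finitely many blocks $B_i$, of levels $l_i$ and heights $a_i$, whose intervals do not overlap. If $\Theta$ contains $1+\sum_ia_ig_{I_i}$ for all choices of $I_i\in B_i$, then*
$$R_q(n)\ge2^{-q-1}\|g\|_q^q\sum_ia_i^q2^{-l_i}.$$

*Proof.* Choose the $I_i$ independently and uniformly. Fix $i$ and condition on the other choices. Compare each candidate with the density obtained by omitting the $i$-th bump. For $n$ observations the Kullback information is at most $na_i^22^{-l_i}$. By (1.1) and (5.1), any rule misidentifies $I_i$ with probability at least $1/4$.

Use the rule which picks the candidate nearest to the estimate in $\mathbb L^q$ of the union of the intervals of $B_i$. When it errs, the loss on this union is at least $2^{1-q}a_i^q2^{-l_i}\|g\|_q^q$. Summing over $i$ gives the result. □

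Let $\Delta_h$ be the difference operator of step $h$ and of a fixed order $k>s$. Put
$$\|u\|_{s,1}=\sup_{0<h\le1}h^{-s}\|\Delta_hu\|_1,\qquad\|u\|_{s,p}^p=\int_0^1h^{-sp-1}\|\Delta_hu\|_p^p\,dh\quad(p>1).$$
On functions of mean zero these are the norms of $B^s_{1,\infty}$ and $B^s_{p,p}$. For $p=1$, or for any finite $p>1$ with $s>1/p$, define
$$\Theta(s,p)=\Big\{1+u:\ \int u\,d\mu=0,\ \|u\|_\infty\le\tfrac12,\ \|u\|_{s,p}\le1\Big\}.$$

We use the following classical facts ([5] and [10], Chap. 3). The $d_1$ entropy of $\Theta(s,p)$ is $O(\varepsilon^{-1/s})$. If $s>1/p$, the same holds for $d_\infty$, and $\|u\|_\infty\le C\|u\|_{s,p}$ for $u$ of mean zero.

Thus $\Theta(s,p)$ satisfies CI, closedness being a consequence of Fatou's lemma. It satisfies T($p\wedge2$), because $\mathbb L^p$ has type $p\wedge2$. Any family with $d_1$ entropy $H(\varepsilon)$ has
$$R_1(n)\le C\big(\varepsilon+\sqrt{(1+H(\varepsilon))/n}\big)$$
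by [21]. Hence $R_1(n)\le Cn^{-\alpha}$ for $\Theta(s,p)$, and Theorem 4.1 applies to it under (4.1).

**Theorem 5.2.** *The family $\Theta(s,1)$ satisfies $R_q(n)\asymp\psi_q(n)$ for all $s>0$ and all finite $q\ge1$. For $1<p\le2$ and $s>1/p$, the same holds for $\Theta(s,p)$ when $q\ne q^*$, and $R_{q^*}(n)\ge c\kappa_n^{ps}$.*

*Proof.* Only the lower bounds remain to be proved; compare [8, 9, 11]. Since $R_q$ is non-increasing, we may take $n$ large. A sum $u_l=\sum a_Ig_I$ over intervals of level $l$ satisfies
$$\|\Delta_hu_l\|_p\le C\big(1\wedge(2^lh)^k\big)\,2^{-l/p}\Big(\sum|a_I|^p\Big)^{1/p}.$$
Consequently
$$\|u_l\|_{s,p}\le C2^{ls'}\Big(\sum|a_I|^p\Big)^{1/p},\qquad\Big\|\sum_lu_l\Big\|_{s,1}\le C\sup_l\,2^{l(s-1)}\sum_{\mu(I)=2^{-l}}|a_I|.\tag{5.2}$$
We apply Lemma 5.1 four times. In each case a sufficiently small $c$ ensures (5.1) and, by (5.2), membership in $\Theta(s,p)$.

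a) Take $2^l\asymp n^{1/(2s+1)}$ and $2^{l-2}$ blocks of four intervals, of height $c2^{-ls}$. This gives $R_q(n)\ge cn^{-q\alpha}$.

b) If $s'\ge0$, take $2^l\asymp\kappa_n^{-1/(2s'+1)}$ and one block of $2^l$ intervals, of height $c2^{-ls'}$. This gives
$$R_q(n)\ge c\kappa_n^{(qs'+1)/(2s'+1)}.\tag{5.3}$$
The argument is also valid for $p>2$. At $q=q^*$ the exponent is $ps$, and for $p=s=1$ it is $1$.

c) If $p=1$ and $s<1$, take $2^l\asymp\kappa_n^{-1}$ and $\lfloor2^{l(1-s)}\rfloor$ blocks of $\lfloor2^{ls}\rfloor$ intervals, of height $c$. This gives $R_q(n)\ge c\kappa_n^s$.

d) Let $p=1$ and $q=2s+1$. Fix
$$\frac1{2s+1}<\gamma_1<\gamma_2<\frac1{1\vee(2s-1)},$$
and use all levels with $n^{\gamma_1}\le2^l\le n^{\gamma_2}$. Put
$$h_l=(2^l\kappa_n)^{1/2},\qquad N_l=\lfloor2^{l(1-s)}/h_l\rfloor.$$
Uniformly over these levels, $h_l\to0$, $N_l\to\infty$, and $2^l/N_l\ge n^\gamma$ for some $\gamma>0$. Give each level its own arc of length $1/\log_2n$. For large $n$ this arc holds $N_l$ blocks of at least $n^{\gamma/2}$ intervals each, to which we give the height $ch_l$. Each level contributes a term of order
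$$N_lh_l^{2s+1}2^{-l}\asymp\kappa_n^s.$$
The number of levels is of order $\log n$, which completes the proof. □

For $p=1$, Theorem 4.1 is thus exact for every finite $q$. For $p>1$ we leave a factor $\log n$ undecided at the single value $q=q^*$. In both cases the bound $Cn^{-q\alpha}$ fails at $q^*$.

Theorem 4.1 also yields a lower bound for every family satisfying CI.

**Corollary 5.3.** *Assume CI. If $R_q(n)\asymp n^{-qs/(2s+1)}$ for one $q\in[1;2s+1[$, then this holds for every $q$ in that interval.*

*Proof.* Suppose it holds for the exponent $r$. Jensen's inequality gives $R_1^q\le R_q$ for all $q$. Hence $R_1(n)\le Cn^{-\alpha}$, and Theorem 4.1 gives all the upper bounds. It remains to show that $R_1(n)\ge cn^{-\alpha}$ when $r>1$.

Choose $q\in\,]r;2s+1[$ and write $r=\vartheta+(1-\vartheta)q$. Integrating (3.1) shows that, for any finitely supported prior, the posterior median has Bayes risks at most $4R_1(n)$ and $2^{q+1}R_q(n)$ for the exponents $1$ and $q$. By Hölder's inequality and Lemma 3.1,
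$$cn^{-r\alpha}\le R_r(n)\le CR_1(n)^\vartheta R_q(n)^{1-\vartheta}\le CR_1(n)^\vartheta\,n^{-(1-\vartheta)q\alpha}.$$
This is the required bound. □

*Remark.* Under CI, an exact $\mathbb L^2$ rate $n^{-\alpha}$ with $1/4<\alpha<1/2$ is therefore also the exact $\mathbb L^1$ rate. No hypercube, such as the one assumed in A2 of [3], has to be exhibited. Below $1/4$ the two exponents may differ. Indeed, for $s<1/2$ the family $\Theta(s,1)$ has rate $\kappa_n^{s/2}$ in $\mathbb L^2$ and rate $n^{-s/(2s+1)}$ in $\mathbb L^1$.

We can now return to Birgé's entropy assumption.

**Corollary 5.4.** *Let $\delta>0$ and $1\le p\le2$. Assumptions E($\delta$), CI and T($p$) imply $R_q(n)\le Cn^{-q/(2+\delta)}$ whenever*
$$q<(p\vee\delta)\,(1+2/\delta).$$
*For every $q$ above this threshold, some family satisfying these assumptions violates the bound. If $\delta<p$, this also happens at the threshold.*

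*Proof.* Put $s=1/\delta$. If $\delta\ge p$, the upper bound is Theorem 3.2. If $\delta<p$, Theorem 3.2 gives $R_1(n)\le Cn^{-\alpha}$, so Theorem 4.1 applies, and Theorem 5.2 deals with the threshold.

For $q$ above the threshold, choose $p'>p\vee\delta$ with $p'(2s+1)<q$. The family $\Theta(s,p')$ satisfies the assumptions. Its exponent in (5.3) equals $q\alpha$ at $q=p'(2s+1)$ and has a smaller slope in $q$. It is therefore smaller than $q\alpha=q/(2+\delta)$. □

## VI. Bad Families

We finally show that the range in Theorem 3.2 cannot be enlarged if only one of convexity and invariance is assumed. For each large integer $l$, let
$$J_l=\{j\ge1:\ l^{1/\delta}\le2^j\le2^{l/(2+\delta)}\}.$$
For each $j\in J_l$, take $\lceil2^{j\delta}\rceil$ blocks of height $2^{-j}$, each made of four dyadic intervals of length $2^{2j-l-4}$. Their total length is at most
$$2^{-l-1}\sum_{j\in J_l}2^{j(2+\delta)}\le1,$$
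so they can be placed without overlap, the longest first. Condition (5.1) holds for $n\le2^l$.

Let $\Gamma_l$ be the set of sums $\sum a_Ig_I$ over these intervals, with $|a_I|$ at most the height of the block containing $I$. By Lemma 5.1, any family containing $1+\Gamma_l$ satisfies
$$R_q(n)\ge c\,2^{-l}\sum_{j\in J_l}2^{j(2+\delta-q)}\qquad\text{for }n\le2^l.\tag{6.1}$$

To control the entropy, consider any set of sums $\sum_{j\ge1}u_j$ in which $u_j$ is a combination of at most $8\cdot2^{j\delta}$ prescribed non-overlapping bumps, with coefficients bounded by $2^{-j}$. Discard the terms with $j>j_0$. For $j\le j_0$, round the coefficients of $u_j$ to multiples of $2^{j-2j_0}$. The uniform error is at most $3\cdot2^{-j_0}$, and the logarithm of the number of possible results is at most
$$\sum_{j\le j_0}8\cdot2^{j\delta}\log\big(3\cdot4^{j_0-j}\big)\le C2^{j_0\delta}.\tag{6.2}$$

Let $\Theta_1$ consist of all translates of the elements of all the sets $1+\Gamma_l$. The functions in $\Gamma_l$ are bounded by $l^{-1/\delta}$ and have Lipschitz constant at most $C2^l$. At precision $\varepsilon$, only the values $l<\varepsilon^{-\delta}$ need to be considered, and for each of them $C2^l/\varepsilon$ translations suffice. By (6.2), $\Theta_1$ satisfies E($\delta$).

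Next choose $l_1<l_2<\cdots$ so that the sets $J_{l_i}$ are disjoint, and let $\Theta_2=1+\sum_i\Gamma_{l_i}$. This is a convex family of densities, since $\sum_{j\ge1}2^{-j}=1$. It satisfies E($\delta$) by (6.2).

Evaluating (6.1) for $2^{l-1}<n\le2^l$ and using Theorem 3.2, we obtain our last result.

**Theorem 6.1.** *For every $\delta>0$ there is a translation invariant family satisfying E($\delta$) for which*
$$R_q(n)\asymp n^{-q/(2+\delta)}\quad(q<2+\delta),\qquad R_{2+\delta}(n)\asymp\frac{\log n}n,$$
$$\frac cn(\log n)^{-(q-2-\delta)/\delta}\le R_q(n)\le\frac Cn\quad(q>2+\delta).$$
*There is also a convex family satisfying E($\delta$) for which these relations hold along an infinite sequence of sample sizes. In particular, E($\delta$) implies $R_q(n)=O(n^{-q/(2+\delta)})$ if and only if $q<2+\delta$, even when one of convexity and translation invariance is added.*

*Remark.* Take $\delta=1/10$, the exponent of a class with ten bounded derivatives on the circle. The bound of [3] covers $q\le2$. The exact range is $q<2.1$ for arbitrary families, for convex families and for invariant families. For families satisfying CI it is $q<21$, and with T(2) in addition it is $q<42$.
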